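\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Isomorphism Problem at Second Order:\\ K-Processes with Prescribed Invariant Information Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information spectrum of a stationary process is an isomorphism invariant, but for an ergodic process it is a single step located at the entropy. We ask whether a nondegenerate invariant distribution can be hidden inside this step. For every $0<\alpha<1$ and every distribution function $F$ on a bounded interval $[0,L]$, we construct a finite-alphabet K-process $\bm Y_F$ of entropy one whose self-information, centered by $n$ and divided by $n^\alpha$, converges in law to $F$. It is proved that $F$ is determined by the isomorphism class of $\bm Y_F$: in any finite-alphabet process having $\bm Y_F$ as a homomorphic image, the information density between the past and the next $n$ symbols, divided by $n^\alpha$, asymptotically dominates $F$ along a subsequence. For fixed $\alpha$ and $L$, a homomorphism from $\bm Y_F$ to $\bm Y_{F'}$ exists if and only if $F\le F'$. We also obtain K-processes no finite-alphabet isomorphic copy of which satisfies the normal approximation of self-information.
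\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Entropy is the basic tool for telling stationary processes apart. It cannot increase under a homomorphism, and Ornstein showed that it classifies i.i.d. processes up to isomorphism \cite{Ornstein}. It does not classify the larger class of K-processes, that is, processes with a trivial tail. Ornstein and Shields built uncountably many non-isomorphic K-processes of equal entropy \cite{OS}, and skew products that are K but not isomorphic to any i.i.d. process were found by Feldman \cite{Feldman} and Kalikow \cite{Kalikow}.

Watanabe and Han \cite{WH} brought the information spectrum method \cite{Han} to this problem, replacing a number by a distribution function. They showed that a homomorphism can only move the limit distribution of the normalized self-information downward in the stochastic order. Their argument makes no use of ergodic components. The resulting invariant nevertheless turns out to be the distribution of entropy over the ergodic components, studied earlier by \v{S}ujan \cite{Sujan}. For an ergodic process it is therefore one step and says no more than the entropy. As \cite[Remark 1]{WH} indicates, the step has an inner structure, which for an i.i.d. process is described by the central limit theorem. In source coding this structure is known as the second-order information spectrum \cite{Hayashi,NH}.

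The question of this paper is whether the picture of \cite{WH} can reappear inside the step. Can an ergodic process carry a nondegenerate spectrum at second order that is an isomorphism invariant, and if so, which spectra occur? We show that every distribution on a bounded interval $[0,L]$ occurs, at every scale $n^\alpha$ with $0<\alpha<1$, and already among K-processes of entropy one. The quantity that behaves monotonically is the part of the self-information that remains after its additive part is removed. For our processes the additive part is deterministic, so the invariant is exactly the second-order spectrum of source coding. Within our family, dominance of spectra is both necessary and sufficient for the existence of a homomorphism.

The closest earlier work is that of Austin \cite{Austin}. For random walks in random sceneries, he observed that the information shared by the past and the future has a nondegenerate limit at scale $\sqrt n$. He then built a robust substitute for this quantity and proved that the entropy of the scenery is monotone under homomorphisms. Aaronson had used a related limit law for homomorphisms that preserve the walk \cite{Aaronson}. In those examples the limit law is a fixed Brownian or stable functional, and the scenery supplies a scale factor. Here the shape of the law is arbitrary, at the price that the examples are constructed for the purpose. Sublinear growth rates are also the subject of slow entropy and scaling entropy \cite{KT,Ferenczi,VVZ}, which are designed for systems of entropy zero. Arbitrary limit laws for ergodic sums were obtained in \cite{TW,AW}, where the law belongs to the observable and is not an invariant of the system. Families of K-processes with controlled factor relations can be produced by Hoffman's method \cite{Hoffman}. The point of our family is that these relations are read off from the limit law of the self-information.

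Several ingredients of the proofs have precedents. Producing a K-process by running a process of entropy zero on a random clock goes back to \cite{Meilijson,Feldman}. Processes of entropy zero obtained by coloring the positions of a deterministic walk appear in \cite{DP}. Recovering hidden data from a Cantor-like set of times is an idea of \cite{Kalikow}, developed in \cite{Austin,Lakrec}; we use it in an entropic form.

Section \ref{sec:prelim} fixes notation, and Section \ref{sec:results} states the results. The processes are defined in Section \ref{sec:construction}. Their spectrum is computed in Section \ref{sec:proof1}, and its invariance is proved in Section \ref{sec:proof2}. Section \ref{sec:sufficient} treats the existence of homomorphisms, and Section \ref{sec:upper} gives a variant that needs no subsequence. Section \ref{sec:discussion} lists what remains open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
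\section{Preliminaries}\label{sec:prelim}

A \emph{process} $\bm X=\{X_t\}_{t\in\mathbb Z}$ is always stationary and has a finite alphabet. We write $X_s^t=(X_s,\dots,X_t)$ and $X^n=X_1^n$, and we denote the shift by $S$. Logarithms have base $2$, and $h(\cdot)$ is the binary entropy function. For a finite-valued random variable $A$, we write $P(A)$ for the probability of its observed value, and $P(A|A')$ for the corresponding conditional probability. The information density
\[
\imath(A;A'):=\log\frac{P(A|A')}{P(A)}
\]
has expectation $I(A;A')$. We shall use several times that $\E 2^{R}\le1$ implies $\E R^+\le1$.

A \emph{homomorphism} from $\bm X$ to $\bm Y$ is a measurable map that commutes with the shift almost surely and carries the law of $\bm X$ to that of $\bm Y$. We then regard $\bm Y$ as a function of $\bm X$. An \emph{isomorphism} is an almost surely invertible homomorphism. The entropy rate $H(\bm X)=H(X_1|X_{-\infty}^0)$ does not increase under homomorphisms, and if it is zero then $X_{-\infty}^0$ determines $\bm X$. We call $\bm X$ a \emph{K-process} if $\bigcap_{v}\sigma(X_{-\infty}^{-v})$ is trivial. Every K-process is ergodic.

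\begin{proposition}[{\cite[Theorem I.8.1]{Shields}}]\label{prop:finite}
Given a homomorphism from $\bm X$ to $\bm Y$ and $\varepsilon>0$, there are an integer $\ell$ and a function $f$ with $\Pr(f(X_{-\ell}^{\ell})\ne Y_0)\le\varepsilon$.
\end{proposition}

The first-order result that serves as our model is the following.

\begin{proposition}[{\cite[Theorem 2]{WH}}]\label{prop:WH}
Let $F_{\bm X}(\tau)=\lim_{\gamma\downarrow0}\limsup_n\Pr\big(\frac1n\log\frac1{P(X^n)}\le\tau+\gamma\big)$. If there is a homomorphism from $\bm X$ to $\bm Y$, then $F_{\bm X}\le F_{\bm Y}$.
\end{proposition}

Let $\mathscr F_L$ be the set of distribution functions of probability measures on $[0,L]$. Every $F_{\bm X}$ lies in some $\mathscr F_L$. For $F\in\mathscr F_L$, we denote the mean by $\bar F$ and the quantile function by $F^{-1}(u)=\inf\{\tau\ge0:F(\tau)\ge u\}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
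\section{Invariance of Second-Order Spectrum}\label{sec:results}

Fix $0<\alpha<1$ and $L>0$ for the rest of the paper. Put
\[
W_n(\bm X):=\log\frac1{P(X^n)}-nH(\bm X),\qquad J_n(\bm X):=\imath(X^n;X_{-\infty}^0).
\]
By the chain rule,
\begin{align}\label{eq:decomp}
W_n(\bm X)=\sum_{t=1}^n\bigg(\log\frac1{P(X_t|X_{-\infty}^{t-1})}-H(\bm X)\bigg)+J_n(\bm X).
\end{align}
The first term is an ergodic sum of mean zero. The remainder $J_n$ is the extra code length caused by not knowing the past. Its mean $H(X^n)-nH(\bm X)$ is the predictive information of \cite{BNT}.

\begin{definition}
The lower \emph{predictive spectrum} of $\bm X$ at scale $n^\alpha$ is
\[
\underline G_{\bm X}(\tau):=\lim_{\gamma\downarrow0}\liminf_{n\to\infty}\Pr\big(n^{-\alpha}J_n(\bm X)\le\tau+\gamma\big),\qquad\tau\ge0.
\]
The upper predictive spectrum $\overline G_{\bm X}$ is defined with $\limsup$ in place of $\liminf$.
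\end{definition}

In Section \ref{sec:construction} we define a process $\bm Y_F$ on seven letters for each $F\in\mathscr F_L$.

\begin{theorem}[Realization of the spectrum]\label{thm:real}
For every $F\in\mathscr F_L$, the process $\bm Y=\bm Y_F$ is a K-process with $H(\bm Y)=1$. It satisfies $W_n(\bm Y)=J_n(\bm Y)$ almost surely, and $n^{-\alpha}W_n(\bm Y)$ converges in law to $F$. In particular $\underline G_{\bm Y}=\overline G_{\bm Y}=F$. Moreover, $H(Y^n)=n+(\bar F+o(1))n^\alpha$.
\end{theorem}

The next theorem is the second-order counterpart of Proposition \ref{prop:WH}. It puts no restriction on the entropy of $\bm X$ or on the regularity of the homomorphism.

\begin{theorem}[Homomorphic monotonicity]\label{thm:mono}
Let $F\in\mathscr F_L$. If there is a homomorphism from a process $\bm X$ to $\bm Y_F$, then $\underline G_{\bm X}(\tau)\le F(\tau)$ for every $\tau\ge0$.
\end{theorem}

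To express this in terms of an invariant of arbitrary processes, let
\[
G^*_{\bm X}(\tau):=\sup_{\bm X'}\underline G_{\bm X'}(\tau),
\]
where $\bm X'$ ranges over the processes that have a homomorphism to $\bm X$. By definition $G^*$ is an isomorphism invariant, and it is identically $1$ for homomorphic images of i.i.d. processes. Theorems \ref{thm:real} and \ref{thm:mono} show that it attains every element of $\mathscr F_L$.

\begin{corollary}[Isomorphic invariance]
If $\bm X$ is isomorphic to $\bm Y_F$, then $G^*_{\bm X}=F$.
\end{corollary}

On our family the spectrum decides the existence of homomorphisms.

\begin{theorem}[Completeness]\label{thm:complete}
Let $F,F'\in\mathscr F_L$. There is a homomorphism from $\bm Y_F$ to $\bm Y_{F'}$ if and only if $F(\tau)\le F'(\tau)$ for every $\tau\ge0$.
\end{theorem}

For example, let $F\ne F'$ have the same mean. Then the block entropies of $\bm Y_F$ and $\bm Y_{F'}$ agree up to $o(n^\alpha)$, yet neither process is a homomorphic image of the other. Thus the spectrum is strictly finer than the growth rate of the predictive information.

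The self-information itself is also constrained, through its mean.

\begin{corollary}[Failure of the normal approximation]\label{cor:clt}
Suppose that there is a homomorphism from $\bm X$ to $\bm Y_F$ and that $n^{-\alpha}W_n(\bm X)$ converges in law to an integrable random variable $\Lambda$. Then $\E\Lambda\ge\bar F$. In particular, if $\alpha=1/2$ and $\bar F>0$, then $W_n(\bm X)/\sqrt n$ does not converge to a centered normal law for any $\bm X$ isomorphic to $\bm Y_F$.
\end{corollary}

Theorem \ref{thm:mono} concerns the lower spectrum. A simpler family gives the same conclusion for the upper spectrum, although for that family we do not prove the analogue of Theorem \ref{thm:complete}.

\begin{theorem}\label{thm:upper}
For every $F\in\mathscr F_L$ there is a process $\tilde{\bm Y}_F$ with all the properties in Theorem \ref{thm:real} such that $\overline G_{\bm X}\le F$ whenever there is a homomorphism from $\bm X$ to $\tilde{\bm Y}_F$.
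\end{theorem}

\begin{remark}
The sum in \eqref{eq:decomp} has to be removed in Theorem \ref{thm:mono}. Let $\alpha=1/2$, and let $\bm X$ be the product of $\bm Y_F$ and an independent sequence of biased coin tosses. The limit law of $W_n(\bm X)/\sqrt n$ is the convolution of $F$ with a nondegenerate normal law. It charges the negative half-line and so does not dominate $F$.
\end{remark}

\begin{remark}
Theorem \ref{thm:mono} does not hold for an arbitrary target process, as one expects from \cite[Section 1.3]{Austin}. Let $(\xi_t,\eta_t)$ be i.i.d. pairs of independent fair bits; this process has $\underline G\equiv1$. Let $r_t$ be the length of the run of ones in $\xi$ ending at $t$, let $q\ge3$ be an integer, and put $X_t=(\xi_t,\eta_t,\eta_{t-q^{r_t}})$. Then $\bm X$ is isomorphic to the i.i.d. process. If $Q_n$ is the number of distinct bits $\eta_s$, $s\le0$, recalled in $X^n$, then $P(X^n|\xi_{-\infty}^0)=2^{-2n-Q_n}$, and hence $\E(Q_n-J_n(\bm X))^+\le1$. The times $t\le n$ with $r_t=\lceil\log_qn\rceil$ recall distinct such bits. Their number has mean of order $n^{1-1/\log q}$ and variance at most its mean. Thus $\overline G_{\bm X}\equiv0$ for large $q$.
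\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Construction of the Processes}\label{sec:construction}

We identify positions in pairs at geometrically growing distances and give each resulting class one fair bit. The information in a window is then essentially the number of classes that meet it, and this number grows when the distances are stretched. Each class carries a label, two coordinates of which form a point $(u,s)$ of the unit square. At a given scale, the distances are stretched only for labels in one narrow vertical strip, which then accounts for almost all the information. The strip is random and is redrawn from time to time as the scale grows. The function $F$ only decides which labels have their bits displayed.

We use the constants
\[
\beta=\frac1{1-\alpha},\qquad b=2^\beta>2,\qquad c_1=(\alpha2^\alpha L)^\beta,\qquad c_0=\frac{b-1}{b-2}\,c_1 .
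\]
We fix an integer $a\ge8\beta/\alpha$ and put $M_k=2^{ak}$. The letters $C,C_0,C_1,\dots$ denote constants depending only on $\alpha$, $L$ and $a$. The value of $C$ may change from line to line.

\subsection{Digits and gains}

Let $\mathbb Z_2$ be the group of $2$-adic integers $x=\sum_{i\ge0}x_i2^i$ with the uniform measure, for which $x\mapsto x+1$ is ergodic. A \emph{block} of length $2^r$ is a maximal set of points that agree at all digit positions $\ge r$. It consists of $2^r$ consecutive points of a coset of $\mathbb Z$.

The digit at position $d_k=k-1+3\lfloor\sqrt k\rfloor$ is the \emph{switch} of level $k\ge1$. The other positions form triples, and the $r$th triple immediately precedes $d_{r^2}$. The first, second and third digits of the successive triples are the binary expansions of three numbers $u[x],\lambda[x],s[x]\in[0,1]$. Let $\lambda_k[x]$ be $\lambda[x]$ truncated to its first $\lfloor\sqrt k\rfloor$ digits, which are those below position $d_k$.

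For $e\ge1$, let $m_e$ be the largest power of two not exceeding $\sqrt e$. From two disjoint groups of digits at positions in $[a2^{e+2},a2^{e+3})$ we read integers
\[
\theta_e(x)\in\{0,\dots,m_e-1\},\qquad T_e(x)\in\{0,\dots,2^{e-1}-1\}.
\]
For uniform $x$, all these integers are independent and uniform. We write $\lfloor m_eu\rfloor$ for the integer formed by the first $\log m_e$ binary digits of $u$, and we define
\begin{align}\label{eq:gain}
g_e(u,\theta)=\begin{cases}m_e&\text{if }\lfloor m_eu\rfloor=\theta,\\ 1/m_e&\text{otherwise.}\end{cases}
\end{align}
Lemmas \ref{lem:basic}--\ref{lem:K} use only the following properties of these functions:
\begin{align}\label{eq:gain-general}
g_e\text{ depends only on }(\lfloor m_eu\rfloor,\theta),\qquad m_e^{-1}\le g_e\le m_e,\qquad\int_0^1g_e(u,\theta)\,du\le2 .
\end{align}
The \emph{gain} of level $k$ is $\Gamma_1=1$ and, for $2^e\le k<2^{e+1}$,
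\[
\Gamma_k(x)=g_e(u[x],\theta_e(x))^{1-\varphi}\,g_{e+1}(u[x],\theta_{e+1}(x))^{\varphi},\qquad
\varphi=\min\Big\{1,\frac{(k-2^e-T_e(x))^+}{e}\Big\}.
\]
The interval of levels $[2^e+T_e,\,2^e+T_e+e]$, which lies in $[2^e,2^{e+1})$, is the $e$th \emph{ramp}. Between the $(e-1)$th and the $e$th ramp the gain equals $g_e$. Both $\Gamma_k$ and $1/\Gamma_k$ are at most $\sqrt{1+\log k}$.

\subsection{Identification of positions}

Let $D_k(x)$ be the least odd multiple of $2^{d_k}$ that is at least
\[
D_k^0(x):=c_0\bigg(\frac{2^k\,\Gamma_k(x)}{1+\lambda_k[x]}\bigg)^{\beta}.
\]
It depends only on the $u$- and $\lambda$-digits below position $d_k$ and on digits at positions in $(2ak,16ak)$.

If $x_{d_k}=0$, put $\pi_kx=x$. Otherwise let $\pi_kx$ be the result of subtracting $D_k(x)$ from $x$ cyclically within its block of length $M_k$. We say that the subtraction \emph{wraps} if $\pi_kx\ne x-D_k(x)$. Put $\Pi_k=\pi_k\circ\dots\circ\pi_1$, and let $E_k$ be the set of points whose first $k$ switches vanish. This set has period $2^{d_k+1}$ and density $2^{-k}$.

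Given $n$, let $i_n$ be the largest $i\ge0$ with $M_i\le n^{1-\alpha/4}$. A point $x$ is \emph{regular} (for $n$) if no subtraction wraps when $\pi_i$ is applied to $\Pi_{i-1}x$ for $i>i_n$.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item The map $\pi_k$ changes only digits at positions in $[d_k,ak)$. The integer $\Pi_kx-x$ is a function of $x\bmod2^{16ak}$.
\item The map $\Pi_k$ takes values in $E_k$ and is the identity on $E_k$. For $y\in E_k$ and $\epsilon\in\{0,1\}^k$, there is exactly one point $x=\psi_\epsilon(y)$ such that $\Pi_kx=y$ and $(\Pi_{i-1}x)_{d_i}=\epsilon_i$ for all $i\le k$. If $y$ and $\epsilon$ are independent and uniform, then $\psi_\epsilon(y)$ is uniform.
\item Uniformly in $x$, we have $D_k/D_k^0\to1$ and $D_{k+1}/D_k\to b$. Also $D_k\le C(2^k\Gamma_k)^\beta$.
\item A uniform point is irregular with probability at most $Cn^{\alpha/2-1}$. For regular $x$ and every $k$,
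\begin{align}\label{eq:displacement}
|x-\Pi_kx|\le n^{1-\alpha/4}+\sum_{i\le k}D_i(\Pi_{i-1}x).
\end{align}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Subtracting an odd multiple of $2^{d_k}$ modulo $M_k$ flips the $k$th switch and preserves the digits outside $[d_k,ak)$. In particular it preserves $D_k$. Hence $\pi_k$ maps the points of a block of length $M_k$ with $k$th switch $1$ bijectively onto those with $k$th switch $0$. This gives 1) and 2).

Statement 3) follows from $0\le D_k-D_k^0\le2^{k+3\sqrt k}$, from $\beta>1$, and from the bound $|\log\Gamma_{k+1}-\log\Gamma_k|\le2(\log m_{e+1})/e$ for $2^e\le k<2^{e+1}$.

For 4), note that $\Pi_{i-1}x$ is uniform on $E_{i-1}$. A wrap at level $i$ therefore has probability at most $2^i(\max D_i)/M_i\le C2^{2\beta i}/M_i\le CM_i^{-(1-\alpha/4)}$. The sum over $i>i_n$ is at most $Cn^{-(1-\alpha/4)^2}\le Cn^{\alpha/2-1}$. The levels up to $i_n$ keep $x$ in its block of length $M_{i_n}$, which gives \eqref{eq:displacement}.
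\end{IEEEproof}

Two points belong to the same \emph{class} if they have the same image under some $\Pi_k$. The \emph{label} of $x$ is
\[
(u(x),\lambda(x),s(x)):=\lim_{k\to\infty}(u[\Pi_kx],\lambda[\Pi_kx],s[\Pi_kx]).
\]
The first $\lfloor\sqrt k\rfloor$ digits of its coordinates can be read from $\Pi_kx$. The label is constant on classes. By Lemma \ref{lem:basic}, it is uniform on $[0,1]^3$ when $x$ is uniform.

\subsection{The processes}

A class is \emph{visible} if $(u(x),s(x))$ lies in
\[
\mathcal V=\mathcal V_F:=\{(u,s)\in[0,1]^2:F(Ls)<u\}.
\]
The section of $\mathcal V_F$ above $u$ has length $F^{-1}(u)/L$. Membership in $\mathcal V_F$ is preserved when $u$ increases or $s$ decreases. Hence the dyadic squares of side $2^{-r}$ that meet both $\mathcal V$ and its complement, which we call \emph{mixed}, have total area at most $2^{1-r}$.

Choose $\omega\in\mathbb Z_2$ uniformly, and give the classes in $\omega+\mathbb Z$ independent fair bits. Let $\zeta_t$ be the bit of the class of $\omega+t$ if that class is visible, and let $\zeta_t=*$ otherwise. Let $\rho(x)$ be the parity of the position of the first nonzero digit of $x$. Then
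\[
Z_t:=(\rho(\omega+t),\zeta_t)
\]
is a stationary process. It determines $\omega$. Indeed, $\rho(\omega+t)$ is constant on exactly one parity class of $t$, namely the one on which $\omega+t$ is odd. This reveals $\omega\bmod2$, and the argument can be repeated on the other class.

Finally, we insert blanks at random times. Let $\bm\xi$ be a sequence of fair bits independent of $\bm Z$. Define $N_0=0$ and $N_v-N_{v-1}=\xi_v$ for $v\in\mathbb Z$. The process $\bm Y=\bm Y_F$ is
\[
Y_v:=\begin{cases}Z_{N_v}&\text{if }\xi_v=1,\\ \square&\text{if }\xi_v=0.\end{cases}
\]
It is stationary and determines $\bm\xi$, $\bm Z$ and $\omega$. Shifting $\bm Y$ by $v$ replaces $\bm Z$ by $S^{N_v}\bm Z$ and $\omega$ by $\omega+N_v$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:real}}\label{sec:proof1}

In this section $n$ is large, and we use the notation
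\[
I=\omega+\{1,\dots,n\},\qquad k=\lfloor(1-\alpha)\log n\rfloor,\qquad j=k-\lfloor\sqrt k\rfloor,\qquad j'=k+\lfloor\sqrt k\rfloor .
\]
Put $m=\sqrt{1+\log j'}$. This bounds the gains and their reciprocals up to level $j'$. Let $K_n$ be the number of visible classes that meet $I$, and let $R_n$ be the number of irregular points of $I$. Then $\E R_n\le Cn^{\alpha/2}$.

We first check that the levels above $j'$ make no further identifications among regular points of $I$.

\begin{lemma}\label{lem:late}
If two regular points $x,y\in I$ are in the same class, then $\Pi_{j'}x=\Pi_{j'}y$.
\end{lemma}

\begin{IEEEproof}
Suppose that the images first coincide at a level $i>j'$, with common value $z$. We may assume that $\Pi_{i-1}y=z$ and $\Pi_{i-1}x=z+D_i(z)$. By regularity,
\[
x-y\ge D_i(z)-\sum_{i'<i}D_{i'}(\Pi_{i'-1}y)-2n^{1-\alpha/4}.
\]
For $i/2\le i'<i$, the maps $\pi_{i'},\dots,\pi_i$ preserve all digits on which $D_{i'}$ depends. The corresponding term is therefore $D_{i'}(z)$. By Lemma \ref{lem:basic}, these terms sum to $(\frac1{b-1}+o(1))D_i(z)$, and the terms with $i'<i/2$ sum to $o(D_i(z))$. Since $b>2$ and $D_i/n\to\infty$ uniformly over $i>j'$, we obtain $x-y>n$. This is impossible.
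\end{IEEEproof}

Let $e^*$ be the least $e$ such that the $e$th ramp of $\omega$ ends above level $j$. It is a function of the variables $T_e(\omega)$, and $e^*=\log k+O(1)$.

\begin{lemma}\label{lem:count}
As $n\to\infty$,
\[
\E\bigg|\frac{K_n}{n^\alpha}-2^\alpha L\iint_{\mathcal V}g_{e^*}(u,\theta_{e^*}(\omega))\,du\,ds\bigg|\to0 .
\]
\end{lemma}

\begin{IEEEproof}
Choose $i$ with $2^i\le n^{1-\alpha}/m<2^{i+1}$. By \eqref{eq:displacement}, $\Pi_i$ moves regular points by at most $Cn$, and it takes values in $E_i$. Thus
\begin{align}\label{eq:crude}
K_n\le Cmn^\alpha+R_n .
\end{align}
Let $\mathcal G$ be the event that $\omega+[-n^2,n^2]$ lies in one block of length $M_j$ and that no ramp of $\omega$ meets $(j,j']$. Since $M_j\ge n^7$ and the $T_e$ are uniform, $\Pr(\mathcal G^c)=O(k^{-1/2})$. By \eqref{eq:crude} and \eqref{eq:gain-general}, the contribution of $\mathcal G^c$ tends to zero.

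We now work on $\mathcal G$. The levels in $(j,j']$ move points by a total of at most $n^{1+o(1)}$. Consequently, for all points considered below, these levels do not wrap and have the common gain $g=g_{e^*}(u,\theta_{e^*}(\omega))$.

Let $K'$ be the number of values that $\Pi_{j'}$ takes on the visible points of $I\cap E_j$. By Lemma \ref{lem:late}, $K_n\ge K'-R_n$. Conversely, by \eqref{eq:displacement}, the number of values outside $I$ that $\Pi_j$ takes on the regular points of $I$ is at most
\[
C2^{-j}\big(n^{1-\alpha/4}+(2^jm)^\beta\big)=o(n^\alpha).
\]
Here we used $(\beta-1)(1-\alpha)=\alpha$. Hence $|K_n-K'|\le R_n+o(n^\alpha)$.

Let $x\in I\cap E_j$ and $y=\Pi_{j'}x$. The points of $E_j$ with image $y$ are
\[
y+\sum_{j<i\le j'}\epsilon_iD_i(y),\qquad\epsilon_i\in\{0,1\}.
\]
Each $D_i(y)$ exceeds the sum of the preceding ones, so these points are ordered lexicographically, with the highest level most significant. If the first nonzero switch of $x$ has level $i\le j'$, the distance from $x$ to its predecessor in this set is
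\[
\operatorname{gap}(x)=D_i(x)-\sum_{j<i'<i}D_{i'}(x).
\]
If $x\in E_{j'}$, put $\operatorname{gap}(x)=\infty$. Counting each such set by its first point in $I$, we find that $K'$ is the number of visible points $\omega+t\in E_j$ with $1\le t\le\min\{n,\operatorname{gap}(\omega+t)\}$.

On $I\cap E_j$, the gap and the first $\lfloor\sqrt j\rfloor$ digits of the label depend only on the residue modulo $p=2^{d_{j'}+1}$. We bound $K'$ from above and below by adding to $\mathcal V$, or removing from it, the mixed squares of side $2^{-\lfloor\sqrt j\rfloor}$. Call the resulting sets $\mathcal V^\pm$. Each residue that is counted contributes $\min\{n,\operatorname{gap}\}/p+O(1)$, and $E_j$ contains only $p2^{-j}=n^{o(1)}$ residues. For a uniform residue, the first nonzero switch has level $i$ with probability $2^{-i}$, independently of the $u$-, $\lambda$- and $s$-digits. Up to an error $n^{o(1)}$, the two bounds are therefore
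\begin{align}\label{eq:Kprime}
\iint_{\mathcal V^\pm}\bigg[\sum_{j<i\le j'}2^{-i}\int_0^1\min\{n,\operatorname{gap}_i\}\,d\lambda+2^{-j'}n\bigg]du\,ds ,
\end{align}
where $\operatorname{gap}_i$ is the gap when the first nonzero switch has level $i$.

By Lemma \ref{lem:basic} and the identity $c_0(1-\sum_{r\ge1}b^{-r})=c_1$,
\[
\operatorname{gap}_i=(1+o(1))\,c_1\Big(\frac{2^ig}{1+\lambda}\Big)^\beta
\]
uniformly for $i\ge j+\sqrt k/2$. The smaller values of $i$ contribute at most $Cm^\beta n^\alpha2^{-(\beta-1)\sqrt k/2}=o(n^\alpha)$ to the bracket. The same bound holds for the right-hand side of the last display, summed over all integers $i<j+\sqrt k/2$. Also $2^{-j'}n=o(n^\alpha)$. Substituting $w=2^{-i}(1+\lambda)$ shows that the bracket in \eqref{eq:Kprime} equals
\[
(1+o(1))\int_0^\infty\min\{n,c_1(g/w)^\beta\}\,dw+o(n^\alpha).
\]
The integral is $\alpha^{-1}c_1^{1-\alpha}gn^\alpha=2^\alpha Lgn^\alpha$. Finally, $\iint_{\mathcal V^+\setminus\mathcal V^-}g\le m2^{1-\lfloor\sqrt j\rfloor}\to0$ and $\iint g\le2$. This proves the lemma.
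\end{IEEEproof}

Let $\Sigma_n$ consist of the word $(\rho(\omega+t))_{t=1}^n$, the set of visible positions in $\{1,\dots,n\}$, and the partition of $\{1,\dots,n\}$ induced by the classes.

\begin{lemma}\label{lem:structure}
We have $H(\Sigma_n)=o(n^\alpha)$ and $\E\big|\log\frac1{P(Z^n)}-K_n\big|=o(n^\alpha)$.
\end{lemma}

\begin{IEEEproof}
Let $r=\lceil\log n\rceil$ and $\omega'=\omega\bmod2^{16ar^2}$. By Lemma \ref{lem:basic}, $\omega'$ determines $\Pi_{j'}(\omega+t)-\omega$ and the first $r$ digits of the label of $\omega+t$ for every $t$. Call $t\in\{1,\dots,n\}$ exceptional if $\omega+t$ is irregular, or has its label in a mixed square of side $2^{-r}$, or is divisible by $2^{16ar^2}$. The expected number of exceptional positions is $O(n^{\alpha/2})$.

By Lemma \ref{lem:late}, $\omega'$ determines the restriction of $\Sigma_n$ to the other positions. For each exceptional position, we specify its location, its value of $\rho$, its visibility, and one member of its class in the window. We take the first non-exceptional member if there is one, and the first member otherwise. This needs $O(\log n)$ bits per exceptional position. Hence $H(\Sigma_n)=O(n^{\alpha/2}\log n)$.

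Now $P(Z^n|\Sigma_n)=2^{-K_n}$. It follows that $\log\frac1{P(Z^n)}\le K_n+\log\frac1{P(\Sigma_n)}$. In the other direction, $\E[P(Z^n)/P(Z^n|\Sigma_n)]\le1$ gives $\E\big(K_n-\log\frac1{P(Z^n)}\big)^+\le1$.
\end{IEEEproof}

The second part of the next lemma is a known property of random time changes \cite{Meilijson,dH}. We include the short proof.

\begin{lemma}\label{lem:K}
The process $\bm Z$ is ergodic, and $\bm Y$ is a K-process.
\end{lemma}

\begin{IEEEproof}
Labels are constant on classes. The ergodic theorem for $x\mapsto x+1$, applied to the dyadic cubes of labels, shows that almost surely every class has density zero in $\omega+\mathbb Z$. Let $f$ and $f'$ be functions of finitely many coordinates of $\bm Z$. Given $\omega$, the variables $f$ and $f'\circ S^t$ are independent for all $t$ outside a set of density zero. The Ces\`aro limit of $\E[f\cdot f'\circ S^t]$ is thus unchanged if $f$ and $f'$ are replaced by their conditional expectations given $\omega$. By ergodicity of $x\mapsto x+1$, this limit is $\E f\,\E f'$. Hence $\bm Z$ is ergodic.

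Put $Qf=(f+f\circ S)/2$ for functions of $\bm Z$. By ergodicity and the spectral theorem, $\|Q^vf\|_2\to0$ whenever $\E f=0$. The $\sigma$-field $\mathcal F_v$ generated by $\xi_{-\infty}^{-v}$ and $S^{N_{-v}}\bm Z$ contains $\sigma(Y_{-\infty}^{-v})$ and is independent of $\xi_{-v+1}^\infty$. Let $f_1=f_1(\xi_{-r+1}^r)$ and $f_2=f_2(\bm Z)$ be bounded, and let $v>r$. Averaging over $\xi_{-v+1}^{-r}$ gives
\[
\big\|\E[f_1f_2|\mathcal F_v]-\E f_1\,\E f_2\big\|_2\le\|f_1\|_\infty\,\|Q^{v-r}(f_2-\E f_2)\|_2\to0 .
\]
Such products span a dense subspace of $L^2$, so the tail of $\bm Y$ is trivial.
\end{IEEEproof}

We can now prove Theorem \ref{thm:real}. For the gains \eqref{eq:gain},
\[
L\iint_{\mathcal V_F}g_e(u,\theta)\,du\,ds=m_e\int_{\theta/m_e}^{(\theta+1)/m_e}F^{-1}(u)\,du+O(1/m_e).
\]
For uniform $\theta$, the right-hand side is bounded and converges in law to $F$ as $e\to\infty$. The index $e^*$ is independent of the variables $\theta_e(\omega)$. Hence Lemmas \ref{lem:count} and \ref{lem:structure} yield
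\begin{align}\label{eq:Zlimit}
\frac1{(2n)^\alpha}\log\frac1{P(Z^n)}\to F\ \text{ in law},\qquad H(Z^n)=(\bar F+o(1))(2n)^\alpha .
\end{align}

In particular $H(\bm Z)=0$. Thus $Y_{-\infty}^0$ determines $\bm Z$, and $P(Y^n|Y_{-\infty}^0)=2^{-n}$. Write $P_{\bm Z}(z)$ for the probability that $\bm Z$ shows the word $z$ at a given place, and put
\[
B_n:=Z_1^{N_n}.
\]
This is the word obtained from $Y^n$ by deleting the blanks. Since $P(Y^n)=2^{-n}P_{\bm Z}(B_n)$, we have $H(\bm Y)=1$ and
\begin{align}\label{eq:WJ}
W_n(\bm Y)=J_n(\bm Y)=\log\frac1{P_{\bm Z}(B_n)} .
\end{align}
The quantity $\log\frac1{P_{\bm Z}(Z_1^N)}$ is nondecreasing in $N$. Moreover, $N_n\le n$ is independent of $\bm Z$, and $N_n/n\to1/2$ in probability. The remaining assertions follow by applying \eqref{eq:Zlimit} with lengths $\lfloor(1/2\pm\eta)n\rfloor$ and letting $\eta\downarrow0$. \hfill\IEEEQED

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
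\section{Proof of Theorem \ref{thm:mono}}\label{sec:proof2}

As is usual in the information spectrum method, we begin with a non-asymptotic inequality valid for every process.

\begin{lemma}\label{lem:oneshot}
Let $A$ and $B$ be finite-valued functions of a process $\bm X$, and let $n\ge1$. Let $A^-$ denote either the sequence $(A\circ S^{-rn})_{r\ge1}$ or the single variable $A\circ S^{-n}$, and define $B^-$ in the same way. Then
\[
\E\big(\imath(B;B^-)-\imath(A;A^-)\big)^+\le2H(B|A)+2 .
\]
\end{lemma}

\begin{IEEEproof}
Let $U=(A,B)$, and abbreviate the three densities by $\imath_A,\imath_B,\imath_U$. Summing over the values $(a',b')$ of $U$ that have positive probability, we get
\[
\E\,2^{\imath_B-\imath_U}\le\sum_{a',b'}\Pr(U=(a',b'))\,\frac{\E\Pr(B=b'|B^-)}{\Pr(B=b')}=1 .
\]
Hence $\E(\imath_B-\imath_U)^+\le1$, and likewise $\E(\imath_A-\imath_U)^+\le1$. Therefore
\[
\E(\imath_B-\imath_A)^+\le1+\E(\imath_U-\imath_A)^+\le2+I(U;U^-)-I(A;A^-).
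\]
In the first case, monotonicity of the entropy rate gives $H(U|U^-)\ge H(A|A^-)$, so the last difference is at most $H(B|A)$. In the second case, $H(U,U^-)\ge H(A,A^-)$, so it is at most $2H(B|A)$.
\end{IEEEproof}

The main step is to show that $X^n$ nearly determines the word $B_n$. Proposition \ref{prop:finite} alone gives only $H(B_n|X^n)=o(n)$.

\begin{lemma}\label{lem:recover}
If there is a homomorphism from $\bm X$ to $\bm Y_F$, then $\liminf_{n}n^{-\alpha}H(B_n|X^n)=0$.
\end{lemma}

\begin{IEEEproof}
It suffices to find an integer $C_0$ such that
\begin{align}\label{eq:margin}
\liminf_{n\to\infty}n^{-\alpha}H\big(Z^n\,\big|\,X_{-C_0n}^{C_0n}\big)=0 .
\end{align}
Indeed, $B_{Rn}$ is the concatenation of the words $B_n\circ S^{rn}$, $0\le r<R$, and $B_n$ is a function of $(N_n,Z^n)$. For all but $2C_0$ values of $r$, the interval $rn+[-C_0n,C_0n]$ lies in $[1,Rn]$. By \eqref{eq:Zlimit}, each of the remaining words has entropy at most $Cn^\alpha$. Thus \eqref{eq:margin} bounds the lower limit in the lemma by $CR^{-\alpha}$ for every large $R$.

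We prove \eqref{eq:margin} along the sequence, indexed by $e\to\infty$,
\[
k=2^e,\qquad m=m_e,\qquad n=\lceil(2^km)^\beta\rceil .
\]
For these values $n2^{-k}\le Cmn^\alpha$. We describe $Z^n$ to a decoder that knows $X_{-C_0n}^{C_0n}$, and we bound the entropy of the description.

\emph{Step 1: Representatives.}
Put $k'=k+2\log m\le2k$. We first transmit $\Sigma_n$ and $\bar\omega=\omega\bmod2^{32ak}$. By Lemma \ref{lem:structure}, the cost is $o(n^\alpha)$. In the coordinate $t=x-\omega$, the decoder then knows the maps $\Pi_i$ for $i\le k'$ and the maps $\psi_\epsilon$. It remains to describe $\zeta_1,\dots,\zeta_n$. We regard $\zeta$ as a function on $\omega+\mathbb Z$, which is constant on classes.

Call $x$ \emph{active} if $\lfloor mu(x)\rfloor=\theta_e(x)$. This property and the value $T_e(x)$ are preserved by $\Pi_i$ for $i\le k'$, and they are known to the decoder. All gains up to level $k$ are at most $m$. So by \eqref{eq:displacement}, a regular point satisfies $|x-\Pi_kx|\le C_1n$. If in addition $x$ is inactive and $T_e(x)\ge2\log m$, then its gains at the levels $k,\dots,k'$ equal $1/m$. For a suitable $C_1$, it then also satisfies $|x-\Pi_{k'}x|\le C_1n$.

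Let $I^+$ be the union of the blocks of length $2^{d_{k'}+1}=o(n)$ that come within distance $C_1n$ of $I=\omega+\{1,\dots,n\}$. Every class meeting $I$ has a representative, known to the decoder, in one of the following sets.
\begin{enumerate}
\item The points of $I$ that violate the applicable displacement bound. They are irregular, so their expected number is $O(n^{\alpha/2})$.
\item The set $E_{k'}\cap I^+$, which has at most $Cn^\alpha/m$ points.
\item The points of $E_k\cap I^+$ with $T_e<2\log m$. Their expected number is at most $Cn^\alpha2^{-e}m\log m$.
\item The set $\mathcal A$ of active points of $E_k\cap I^+$. It has $|I^+|2^{-k}/m\le C_2n^\alpha$ points.
\end{enumerate}
We transmit $\zeta$ on the first three sets directly, at cost $o(n^\alpha)$.

\emph{Step 2: Sampling.}
Choose $\epsilon\in\{0,1\}^k$ uniformly and independently of $\bm X$. By independence, giving $\epsilon$ to the decoder costs nothing. Call the points of $\psi_\epsilon(\mathcal A)$ \emph{samples}. It suffices to describe $\zeta$ on the samples.

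Every regular sample lies within $C_3n$ of $\omega$, where $C_3$ is an integer. We call the samples within this distance \emph{near}. By Lemma \ref{lem:basic}, the expected number of irregular samples is at most $Cn2^{-k}\cdot n^{\alpha/2-1}$. We transmit $\zeta$ directly on the samples that are not near.

The samples are clustered at every scale. For $i\le k$,
\begin{align}\label{eq:cluster}
\text{the samples meet at most }C_2n^\alpha2^{-\lfloor\sqrt i\rfloor}\text{ blocks of length }M_i .
\end{align}
To see this, divide $\mathcal A$ into groups of $2^{\lfloor\sqrt i\rfloor}$ points that differ only in the $s$-digits below position $d_i$. The map $\psi_\epsilon$ undoes the levels $k,k-1,\dots,1$ in turn. The levels $k,\dots,i$ neither read nor change these digits, so they move each group rigidly and leave it inside one block of length $2^{d_i}$. The lower levels preserve blocks of length $M_i$. This proves \eqref{eq:cluster}.

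\emph{Step 3: Timing.}
Let $\nu_t$ be the time at which $\bm Y$ emits $Z_t$, so that $\xi_{\nu_t}=1$ and $N_{\nu_t}=t$. Fix a level $i_0$. The first near sample in each block of length $M_{i_0}$ is called its \emph{leader}. We transmit $\nu_t$ for every leader $\omega+t$, by successive differences.

The times $\nu_t$ are independent of $(\bar\omega,\epsilon)$. For $t<t'$, the difference $\nu_{t'}-\nu_t$ is a positive integer with mean at most $3(t'-t)$, so its entropy is at most $\log(9(t'-t))$. Two consecutive leaders that lie in different blocks of length $M_i$, but in the same block of length $M_{i+1}$, therefore cost at most $a(i+1)+4$ bits. Since $M_k/n\to\infty$, at most one consecutive pair lies in different blocks of length $M_k$. That pair and the first leader cost $O(\log n)$. By \eqref{eq:cluster}, the total cost is at most
\begin{align}\label{eq:timing}
Cn^\alpha\sum_{i\ge i_0}i\,2^{-\sqrt i}+O(\log n).
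\end{align}

\emph{Step 4: Decoding.}
Take $f$ and $\ell$ from Proposition \ref{prop:finite}, and put $\hat Y_v=f(X_{v-\ell}^{v+\ell})$. Consider the event
\[
\mathcal E=\{\hat Y_v\ne Y_v\text{ for some }v\le0\text{ with }N_v>-M_{i_0}\}.
\]
For fixed $i_0$, we can make $\Pr(\mathcal E)$ arbitrarily small by the choice of $f$.

Let $C_0=3C_3$. Outside an event of exponentially small probability, all times $\nu_t$ with $|t|\le C_3n$ satisfy $|\nu_t|\le C_0n-\ell$. The decoder can compute $\hat Y$ in this range. Let $\omega+t$ be a near sample with leader $\omega+t'$. The decoder starts at time $\nu_{t'}$, advances by $t-t'$ non-blank symbols of $\hat Y$, and takes the symbol found there as its estimate of $Z_t$. If this is impossible, it makes an arbitrary guess. Outside the exceptional event, the estimate is correct unless $S^{\nu_t}\bm X\in\mathcal E$.

Given $\bm X$, an active point is a sample with probability at most $2^{-k}$, and an inactive point is never a sample. Put $U_e=m_e\one[\omega\text{ is active}]$. By stationarity, the expected number of wrong estimates is at most
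\begin{align}\label{eq:errors}
2^{-k}\sum_{|v|\le C_0n}\Pr\big(\omega+N_v\text{ is active},\ S^v\bm X\in\mathcal E\big)+o(1)\le Cn^\alpha\,\E[U_e\one_{\mathcal E}]+o(1).
\end{align}

\emph{Step 5: Choice of the scale.}
The integer $\lfloor m_eu(\omega)\rfloor$ depends only on the digits of $\omega$ below position $16a(\log m_e)^2\le a2^{e+2}$. The integer $\theta_e(\omega)$ is uniform and is read from positions in $[a2^{e+2},a2^{e+3})$. Hence the variables $U_e-1$ are martingale differences, with variances at most $m_e\le\sqrt e$. It follows that $R^{-1}\sum_{e\le R}U_e\to1$ in $L^2$, and so
\[
\liminf_{e\to\infty}\E[U_e\one_{\mathcal E}]\le\Pr(\mathcal E).
\]

Let $0<\delta<1/2$. Choose $i_0$ so that \eqref{eq:timing} is at most $\delta n^\alpha$ for large $e$. Then choose $f$ so that \eqref{eq:errors} is at most $\delta C_2n^\alpha$ for infinitely many $e$. There are at most $C_2n^\alpha$ near samples, and $\zeta$ takes three values. By Fano's inequality and the concavity of $h$, correcting the estimates of $\zeta$ costs at most $\lceil C_2n^\alpha\rceil(h(\delta)+\delta)$ for these $e$. The lower limit in \eqref{eq:margin} is therefore at most $\delta+C_2(h(\delta)+\delta)$. Since $\delta$ is arbitrary, the lemma follows.
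\end{IEEEproof}

We now prove Theorem \ref{thm:mono}. Apply Lemma \ref{lem:oneshot} with the infinite past, $A=X^n$ and $B=B_n$. Then $\imath(A;A^-)=J_n(\bm X)$. The sequence $B^-$ determines $Z_{-\infty}^0$, and hence $\bm Z$, and it is independent of $N_n$. Thus $P(B|B^-)=P(N_n)$, while $P(B)=P(N_n)P_{\bm Z}(B_n)$. By \eqref{eq:WJ}, $\imath(B;B^-)=J_n(\bm Y)$.

Lemma \ref{lem:oneshot} and the Markov inequality give, for every $n$ and every $\gamma>0$,
\begin{align}\label{eq:final}
\Pr\big(n^{-\alpha}J_n(\bm X)\le\tau+\gamma\big)\le\Pr\big(n^{-\alpha}J_n(\bm Y)\le\tau+2\gamma\big)+\frac{2H(B_n|X^n)+2}{\gamma n^\alpha}.
\end{align}
By Theorem \ref{thm:real} and Lemma \ref{lem:recover}, the lower limit of the right-hand side is at most $F(\tau+2\gamma)$. Letting $\gamma\downarrow0$ completes the proof. \hfill\IEEEQED

\begin{IEEEproof}[Proof of Corollary \ref{cor:clt}]
Apply Lemma \ref{lem:oneshot} to the same $A$ and $B$, now with a single past block. Then
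\[
\imath(A;A^-)=W_n(\bm X)+W_n(\bm X)\circ S^{-n}-W_{2n}(\bm X)\circ S^{-n}.
\]
The lengths of $B$ and $B^-$ are independent of each other and of $\bm Z$. Hence by \eqref{eq:WJ}, $\imath(B;B^-)$ is the same expression with $\bm Y$ in place of $\bm X$.

Take a subsequence along which $H(B_n|X^n)=o(n^\alpha)$ and along which the six terms, divided by $n^\alpha$, converge jointly in law. In the limit,
\[
\Lambda_1+\Lambda_2-2^\alpha\Lambda_3\ge\Lambda_1'+\Lambda_2'-2^\alpha\Lambda_3'
\]
almost surely, where each $\Lambda_i$ is distributed as $\Lambda$ and each $\Lambda_i'$ has distribution $F$. Taking expectations and dividing by $2-2^\alpha>0$ gives $\E\Lambda\ge\bar F$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sufficient Condition}\label{sec:sufficient}

At first order, dominance of spectra does not guarantee a homomorphism, because the spectrum does not count ergodic components of equal entropy \cite[Section VII]{WH}. In our family dominance is sufficient, because the classes and their labels do not depend on $F$.

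\begin{IEEEproof}[Proof of Theorem \ref{thm:complete}]
If there is a homomorphism from $\bm Y_F$ to $\bm Y_{F'}$, then $F=\underline G_{\bm Y_F}\le F'$ by Theorems \ref{thm:real} and \ref{thm:mono}.

Conversely, $F\le F'$ implies $\mathcal V_{F'}\subset\mathcal V_F$. From $\bm Y_F$ we can compute the point $\omega+N_v$, and hence its label, for every time $v$. At each non-blank time whose label $(u,s)$ lies outside $\mathcal V_{F'}$, replace the second coordinate of $Y_v$ by $*$. This map commutes with the shift, and its output has the law of $\bm Y_{F'}$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

A subsequence was needed in Lemma \ref{lem:recover} because the weights $U_e$ are unbounded. We can avoid this by putting $F$ into the gains. Make all classes visible, and replace \eqref{eq:gain} by
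\[
g_e(u,\theta)=\max\Big\{\frac1LF^{-1}\Big(\frac{\theta+1}{m_e}\Big),\ \frac1{m_e}\Big\}.
\]
Let $\tilde{\bm Y}_F$ be the resulting process. These gains satisfy \eqref{eq:gain-general}, so Lemmas \ref{lem:basic}--\ref{lem:K} apply. For uniform $\theta$, the variable $Lg_e$ is bounded and converges in law to $F$. Hence \eqref{eq:Zlimit}, \eqref{eq:WJ} and all conclusions of Theorem \ref{thm:real} hold.

Now repeat the proof of Lemma \ref{lem:recover} for an arbitrary large $n$, with $k=k'=\lfloor(1-\alpha)\log n\rfloor$ and $m=1$, declaring every point active. All gains are at most one, so regular points still satisfy $|x-\Pi_kx|\le C_1n$. In Step 1, the second and third sets are not needed, and $\mathcal A=E_k\cap I^+$ has at most $C_2n^\alpha$ points. Steps 2 and 3 are unchanged. The bound \eqref{eq:errors} becomes $Cn^\alpha\Pr(\mathcal E)+o(1)$, so the martingale argument in Step 5 is unnecessary.

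Thus \eqref{eq:margin} holds with a limit in place of the lower limit. An arbitrary length can be divided into $R$ equal parts and a remainder shorter than $R$. The reduction following \eqref{eq:margin} therefore gives $H(B_n|X^n)=o(n^\alpha)$. Taking upper limits in \eqref{eq:final} and letting $\gamma\downarrow0$ yields $\overline G_{\bm X}\le F$. \hfill\IEEEQED

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{sec:discussion}

At first order, a nondegenerate information spectrum comes from a parameter that is drawn once and never changes. At second order, it is enough that a parameter stays fixed over the window and over a long range of scales. Redrawing it at ever larger scales is compatible with the K-property, and recoding cannot remove its influence.

Several questions remain. We have treated only distributions of bounded support. We have not shown that a single family can satisfy both Theorem \ref{thm:complete} and Theorem \ref{thm:upper}. For a general process, it would be useful to have a formula for $G^*$ in terms of the given block distributions, and to know whether the supremum in its definition can be restricted to isomorphic copies. For $\bm Y_F$ and $\tilde{\bm Y}_F$, the supremum is attained by the process itself.

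\end{document}
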